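\documentclass[11pt]{llncs}
\usepackage{amsmath,amsfonts}
\newcommand{\CeP}{\mathsf{C}_{=}\mathsf{P}}

\title{The Complexity of Recognizing Non-Identifiable Pedigrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Two pedigrees are non-identifiable on a panel of $T$ sites if their likelihoods agree for all genotypes and all recombination rates. Kirkpatrick gave an exponential-time criterion for non-identifiability. We ask whether an efficient criterion exists.

~ ~ We prove that the problem is complete for the exact counting class $\CeP$. This holds for every fixed $T$. In particular it holds for unlinked markers, already for pedigrees with thirteen discrete generations of ancestors and no inbreeding. When $T$ is part of the input, it holds for relationships between just two outbred people. Unless the polynomial hierarchy collapses, neither identifiability nor non-identifiability always has a short certificate.

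~ ~ For $m$ typed individuals in pedigrees of size $n$, the problem can be solved in time $n^{O(mT)}$. Under the exponential time hypothesis, this exponent is optimal up to a logarithmic factor.
\end{abstract}

\let\thefootnote\relax\footnotetext{{\bf Keywords:} pedigree likelihood, identifiability, counting complexity.}

\section{Introduction}

\paragraph{Motivation.}
Before testing one family tree against another, we would like to know whether the available markers can separate them at all. Kirkpatrick~\cite{K} addressed this by collapsing the hidden Markov model (HMM) of each pedigree and looking for an isomorphism between the results. That takes exponential time, and the quick conditions proposed with it are one-sided. Is there a quick condition that is both necessary and sufficient?

The known examples give some reason for hope, because each has a short explanation. Donnelly~\cite{Donnelly} showed that cousin-type relationships of the same kind are non-identifiable when they have the same number of meioses. Pinto et al.~\cite{Pinto} derived sets of pedigrees that unlinked markers cannot separate, and~\cite{K} has an example with three typed people. In the other direction, Thatte~\cite{Thatte13} separated pedigrees by counting sequences of their subgraphs. One might expect a complete list of local rearrangements, or of easily computed invariants, to emerge.

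To our knowledge, no lower bound for the problem has been proved. Equivalence of HMMs is decidable in time polynomial in the number of states~\cite{Tzeng}, but a pedigree has exponentially many states. Other HMM identification problems are studied in~\cite{Zubia}. Hardness is known for evaluating or maximizing pedigree likelihoods on given data~\cite{PG,Weesie}, and for comparing pedigree graphs~\cite{Compare}. Those reductions do not apply here, since we must make exponentially many likelihood polynomials agree at once.

In this paper we show that recognizing non-identifiable pedigrees is exactly as hard as deciding whether two Boolean circuits have the same number of satisfying inputs. It is this hard with many people and any fixed number of sites, and also with two people and many sites (Theorem~\ref{thm:main}). The proof constructs two pedigrees whose likelihoods differ by a prescribed signed count, multiplied by a function of the data (Theorem~\ref{thm:factor}). Throughout, the number of sites is specified in advance.

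The construction adapts the parity gadget of Cai, F\"urer and Immerman~\cite{CFI}. The idea of subtracting two such graphs to isolate a hard count is taken from Curticapean~\cite{Curt}. Thatte~\cite{Thatte08} used a parity construction to obtain distinct pedigrees with the same proper sub-pedigrees, and Chan and Pak~\cite{ChanPak} studied the complexity of other counting coincidences. What we add is a way to carry out the cancellation under Mendelian inheritance, with unphased genotypes, linkage and no inbreeding.

\section{Background}

We use the model of~\cite{K}. In a \emph{pedigree}, each individual either is a founder or has a father and a mother. Each parent-child edge is a \emph{meiosis}. There are $m$ named individuals of interest, whom we call \emph{typed}. A pedigree is \emph{outbred} if no two individuals are joined by two directed paths. It has \emph{depth} $h$ if it can be arranged in discrete generations $0,\dots,h$, with the typed individuals in generation $0$ and each parent one generation above the child.

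\paragraph{The Hidden Markov Model.}
At each of $T$ sites, each meiosis has a bit saying which of the parent's two alleles is transmitted. The bit is uniform at site $1$, and it changes between sites $t$ and $t+1$ with probability $\theta_t\in[0,1/2]$. All these choices are independent. Founder alleles are independent draws from a fixed finite set of at least two alleles, with positive rational frequencies. A \emph{cell} is a pair $(i,t)$ of a typed individual and a site. The data $G$ consist of an unordered genotype in each cell, and the likelihood is $Pr[G\mid P,\theta]$. It does not depend on the sexes.

Tracing an allele backward gives its \emph{lineage}. The \emph{step} of a lineage from an individual to one of that individual's parents is decided by the bit of the meiosis through which the lineage arrived. Alleles at one site are \emph{identical by descent} (IBD) if they trace to the same founder allele. The bits affect the distribution of $G$ only through the IBD partitions at the $T$ sites.

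Pedigrees $P$ and $Q$ with the same typed individuals are \emph{non-identifiable on $T$ sites}, or \emph{tied}, if $Pr[G\mid P,\theta]=Pr[G\mid Q,\theta]$ for all $G$ and $\theta$. A tie on one site is the same as a tie on any number of unlinked sites. The problem \textsc{Tie} asks whether $P$ and $Q$ are tied, with $T$ given in unary. We write $n$ for the total number of individuals and meioses in the input.

\paragraph{Exact Counting.}
A language is in $\CeP$ if there are a polynomial-time predicate $R$ and a polynomial $q$ such that $x$ is in the language exactly when $R(x,y)$ holds for half of the $y\in\{0,1\}^{q(|x|)}$. Equivalently, the language is the zero set of a function in $\mathsf{GapP}$, the class of differences of two $\#\mathsf{P}$ functions. The class $\mathsf{GapP}$ is closed under subtraction, multiplication, and summation over all strings of polynomial length~\cite{FFK}. In particular, $\mathsf{coNP}\subseteq\CeP$.

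\section{Methods}

We first describe a hard signed count and build two pedigrees from it. We then factor the difference of their likelihoods into the count and a second term. Showing that the second term is not identically zero completes the reduction.

An \emph{instance} consists of a connected loopless multigraph $(V,E)$ with $E\neq\emptyset$, a label set $L=\{0,1\}^r$, and a table $w_e:L\times L\to\{-1,0,1\}$ for each edge, indexed by the labels at its two ends. Its \emph{value} is
\[
Z=\sum_{a\in L^V}\ \prod_{e=uv\in E}w_e(a_u,a_v).
\]

\begin{lemma}\label{lem:count}
Deciding whether $Z=0$ is $\CeP$-hard for $r=2$. For fixed $D\ge3$, any instance with $k$ edges can be converted in polynomial time into a $D$-regular bipartite instance with the same label set and $\Theta(k)$ edges, multiplying $Z$ by a positive number. (proven in Appendix)
\end{lemma}

Fix a $D$-regular bipartite instance. For $v\in V$, let $\Gamma_v$ be the group of even-weight binary vectors indexed by the edges at $v$. We write each $g\in\Gamma_v$ as the word formed by its first $D-1$ coordinates. Fix an integer $\ell\ge0$ and sets $V_1,\dots,V_m$ covering $V$, each contained in one side of the bipartition. Let $d=\lceil\log_2\max_i|V_i|\rceil$ and $b=\lceil\log_2D\rceil$. Give the vertices in each $V_i$ distinct codes of length $d$, and give the edges at each vertex distinct codes of length $b$.

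A binary word specifies an ancestor of an individual, reading $0$ as father and $1$ as mother. The pedigree $P_\varepsilon$, for $\varepsilon\in\{-1,1\}^E$, is built as follows. Ancestors are distinct unless a rule identifies them.
\begin{enumerate}
\item Typed individual $i$ has a father $X_i$. For $v\in V_i$, $a\in L$ and $g\in\Gamma_v$, the word $(\text{code of }v,\ a,\ g,\ 0^\ell)$ leads from $X_i$ to the \emph{hub} $H(v,a,g)$. This hub is the same individual for all $i$ with $v\in V_i$.
\item For each edge $e=vv'$ and all $a'\in L$ and $g'\in\Gamma_{v'}$, the word $(0,\ \text{code of }e,\ a',\ g')$ leads from $H(v,a,g)$ to a \emph{tip} of the half-edge $(v,e)$. Its \emph{partner} is the tip reached from $H(v',a',g')$ by the word $(0,\ \text{code of }e,\ a,\ g)$.
\item Each tip has a founder father. The two partners in rule 2 have the same father exactly when
\begin{equation}\label{eq:share}
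\varepsilon_e\,w_e(a,a')=(-1)^{g_e+g'_e}.
\end{equation}
\item Anyone who now has only one parent receives a new founder as the other parent.
\end{enumerate}
The sexes are consistent, since all words leading to a given hub end in the same letter. The pedigree is outbred, since each typed individual descends from hubs on only one side and each shared father has one child on each side. Its depth is
\begin{equation}\label{eq:depth}
d+2r+2D+b+\ell+1 .
\end{equation}
For fixed $D$, its size is polynomial in $m$, $|V|$, $|L|$ and $\ell$.

\begin{lemma}\label{lem:sym}
The likelihood of $P_\varepsilon$ depends on $\varepsilon$ only through $\prod_e\varepsilon_e$. (proven in Appendix)
\end{lemma}

Let $P$ be the pedigree with every $\varepsilon_e=1$, and let $Q$ be one with exactly one $\varepsilon_e=-1$.

\begin{theorem}\label{thm:factor}
The genotypes in any set of fewer than $2|E|$ cells have the same distribution under $P$ and $Q$. If $mT=2|E|$, then
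\[
Pr[G\mid P,\theta]-Pr[G\mid Q,\theta]=Z\cdot W(G,\theta),
\]
where the function $W$, given in~(\ref{eq:W}), does not depend on the tables $w_e$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sym}, with $\varepsilon$ uniform,
\begin{equation}\label{eq:avg}
Pr[G\mid P,\theta]-Pr[G\mid Q,\theta]
=2\,\mathbb{E}_\varepsilon\Big[\Big(\prod_e\varepsilon_e\Big)Pr[G\mid P_\varepsilon,\theta]\Big].
\end{equation}
A \emph{history} specifies, at all sites, the bits of all meioses except those from the tips' fathers to the tips. Its distribution does not depend on $\varepsilon$. We evaluate~(\ref{eq:avg}) by conditioning on the history.

\smallskip\noindent\emph{Histories that contribute.}
Say that cell $(i,t)$ \emph{hits} a tip if the paternal lineage of $i$ at site $t$ passes through the tip to its father. The IBD partitions can depend on $\varepsilon_e$ only if two partner tips of $e$ are hit at the same site. If this fails for some edge, averaging over $\varepsilon_e$ makes the history's contribution zero. Each cell hits at most one tip, so a nonzero contribution needs $2|E|$ observed cells. This proves the first claim.

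Now let $mT=2|E|$, and call a history \emph{complete} if every edge has two partner tips hit at the same site. Such a history uses every cell and every half-edge exactly once. It therefore determines a \emph{schedule} $\sigma$. This is a bijection from half-edges to cells which gives the two halves of each edge the same site, and for which $\sigma(v,e)=(i,t)$ implies $v\in V_i$. The history also determines the hub $H(v,a^{v,e},g^{v,e})$ used by each cell $\sigma(v,e)$. Since the tips come in partner pairs, the schedule and the hubs determine which tips are hit.

\smallskip\noindent\emph{The contribution of a complete history.}
For $e=vv'$, put
\[
s_e=w_e(a^{v,e},a^{v',e})\,(-1)^{g^{v,e}_e+g^{v',e}_e}.
\]
The paternal alleles in the two cells of $e$ are IBD exactly when~(\ref{eq:share}) holds and the shared father transmits the same allele to both tips. This has probability $\pi_e=(|s_e|+\varepsilon_es_e)/4$, independently for different edges. No other observed alleles are IBD.

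Let $Pr[G\mid\sigma,S]$ be the probability of $G$ when the IBD pairs are those of the edges in $S\subseteq E$. The conditional likelihood is
\[
\sum_{S\subseteq E}\ \prod_{e\in S}\pi_e\prod_{e\notin S}(1-\pi_e)\ Pr[G\mid\sigma,S].
\]
Multiplying by $\prod_e\varepsilon_e$ and averaging gives $4^{-|E|}K_\sigma(G)\prod_es_e$, where
\[
K_\sigma(G)=\sum_{S\subseteq E}(-1)^{|E|-|S|}\,Pr[G\mid\sigma,S].
\]

\smallskip\noindent\emph{The probability of a schedule and its hubs.}
This event prescribes a path for each cell. Divide the steps of the paths into four kinds, which use disjoint sets of meioses.
\begin{itemize}
\item The first $d$ steps from $X_i$ spell the vertex. Their joint probability $B_\sigma$ does not depend on the labels or the vectors $g^{v,e}$.
\item The next $r$ steps spell the label. Different vertices use different meioses. Let $\alpha_{v,\sigma}(\mathbf a)$ be the probability of these steps for the $D$ cells at $v$, where $\mathbf a=(a^{v,e})_{e\ni v}$.
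\item The \emph{middle} steps spell $(g^{v,e},0^\ell,0,\text{code of }e)$. Different pairs of a vertex and a label use different meioses. Let $\beta_{v,\sigma}(\mathbf a,\mathbf g)$ be the probability of these steps at $v$, where $\mathbf g=(g^{v,e})_{e\ni v}$.
\item The last $r+D$ steps lead to the tip's father. Each of their meioses is used by only one cell, so they contribute $2^{-(r+D)}$ per cell.
\end{itemize}
The probability of the event is the product of these factors, with $\theta$ implicit.

\smallskip\noindent\emph{Summing over the hubs.}
At each vertex, the sum over $\mathbf g$ produces the factor
\begin{equation}\label{eq:gamma}
\gamma_{v,\sigma}(\mathbf a)=\sum_{\mathbf g\in\Gamma_v^D}\beta_{v,\sigma}(\mathbf a,\mathbf g)\prod_{e\ni v}(-1)^{g^{v,e}_e}.
\end{equation}
Suppose the labels in $\mathbf a$ are not all equal, and let $J$ be the set of edges carrying one of them. Since $J$ is a nonempty proper subset of the edges at $v$, some $h\in\Gamma_v$ has $\sum_{e\in J}h_e$ odd. Add $h$ to $g^{v,e}$ for every $e\in J$. This preserves which middle meioses the cells of $J$ share, and whether they require equal bits there. These cells share no middle meiosis with any other cell. Thus $\beta_{v,\sigma}$ is unchanged while the sign in~(\ref{eq:gamma}) is reversed, and $\gamma_{v,\sigma}(\mathbf a)=0$.

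Only terms with a single label at each vertex remain. For these terms, symmetry shows that the two local factors do not depend on the label, and we denote them by $\alpha_{v,\sigma}$ and $\gamma_{v,\sigma}$. The remaining sum over labels is $Z$. This proves the theorem with
\begin{equation}\label{eq:W}
W(G,\theta)=2\cdot4^{-(r+D+1)|E|}\sum_\sigma B_\sigma\,K_\sigma(G)\prod_{v\in V}\alpha_{v,\sigma}\,\gamma_{v,\sigma}.
\end{equation}
\qed
\end{proof}

We use two designs, both of which have $mT=2|E|$.
\begin{description}
\item[Many People] The number $T$ is fixed and $D=3T$. Each vertex $v$ has three typed individuals, each with $V_i=\{v\}$.
\item[Two People] Here $D=3$, $m=2$ and $T=|E|$. The sets $V_1$ and $V_2$ are the two sides of the graph.
\end{description}

\begin{lemma}\label{lem:nonzero}
In either design, $W$ is not identically zero provided that
\begin{equation}\label{eq:ell}
1.4^{\,\ell}>2^{D^2}(10T)^{bD}\,0.45^{-3D}.
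\end{equation}
For $T=1$, the same holds with $\ell=0$. (proven in Appendix)
\end{lemma}

\begin{theorem}\label{thm:main}
\textsc{Tie} is $\CeP$-complete under polynomial-time many-one reductions. It remains so for outbred pedigrees in each of the following cases:
\begin{enumerate}
\item $T=1$ and the depth is $13$;
\item $T$ is any fixed positive integer and the depth is a constant depending on $T$;
\item there are two typed individuals and the depth is $O(\log T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For hardness, take a $D$-regular bipartite instance with $r=2$ from Lemma~\ref{lem:count}. Use the many-people design in cases 1 and 2, and the two-people design in case 3. Let $\ell=0$ if $T=1$, and otherwise take the least $\ell$ satisfying~(\ref{eq:ell}). The pedigrees can be built in polynomial time, and~(\ref{eq:depth}) gives the stated depths. By Theorem~\ref{thm:factor} and Lemma~\ref{lem:nonzero}, they are tied exactly when $Z=0$.

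For membership, each likelihood is a polynomial of degree at most $n$ in each $\theta_t$. It suffices to compare them on the grid $\theta_t\in\{j/(2n):0\le j\le n\}$. On this grid, either model can be simulated by polynomially many uniform choices from finite sets. After padding, both simulations have the same number $N$ of equally likely outcomes. Then $N\,Pr[G\mid P,\theta]$ and $N\,Pr[G\mid Q,\theta]$ are $\#\mathsf{P}$ functions. The square of their difference, summed over $G$ and the grid, is in $\mathsf{GapP}$. It vanishes exactly when the pedigrees are tied. \qed
\end{proof}

\begin{corollary}\label{cor:ph}
None of the three cases can be decided in polynomial time unless $\mathsf{P}=\mathsf{NP}$. None lies in the polynomial hierarchy unless that hierarchy collapses. (proven in Appendix)
\end{corollary}

Barring such a collapse, no efficiently checkable system of likelihood-preserving moves connects all tied pedigrees by derivations of polynomial size. Nor is there an efficiently computable invariant that agrees exactly on tied pedigrees. Case 3 also shows that it is $\CeP$-hard to find the least number of sites, if any, that separates two relationships.

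\section{Examples}

\paragraph{Three Parallel Edges.}
Take two vertices joined by three edges, with $r=0$ and all tables equal to $1$, so that $Z=1$. The many-people design with $T=1$ has six typed individuals and four hubs on each side.

In a complete history, the three lineages on one side use distinct hubs $g^1,g^2,g^3$, where the superscript names the edge. Among the $24$ choices, the vector $(g^1_1,g^2_2,g^3_3)$ takes each even-weight value four times and each odd-weight value twice. All three pairs of tips therefore share fathers for $4\cdot4^2+4\cdot2^2=80$ choices of hubs in $P$, and for $8\cdot4\cdot2=64$ choices in $Q$. There are $36$ schedules, and $\gamma_{v,\sigma}=2^{-12}$. If everyone is homozygous for an allele of frequency $p$, then~(\ref{eq:W}) gives the likelihood difference $9\cdot2^{-45}p^9(1-p)^3$. Omitting any one person produces a tie.

The two-people design on this graph gives relationships that are tied on two sites and not on three; see Thompson~\cite{Thompson} for an earlier comparison of two- and three-locus identity. This is why $T$ appears in the problem. The isomorphism of~\cite{K} forces a tie for every $T$, so it is sufficient, but not necessary, for a tie on a given panel.

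\paragraph{Graph Colorings.}
Take any connected graph and $r=2$. Let $w_e(a,a')=1$ when $a\neq a'$ and neither label is $11$, and let it be $0$ otherwise. Then $Z$ counts proper three-colorings. After applying Lemma~\ref{lem:count}, we obtain two outbred pedigrees of depth $13$ that unlinked markers can separate if and only if the graph is three-colorable.

\section{A Potential Solution}

Bounding the number of sites alone does not help, and neither does bounding the number of people. Bounding both does. The upper bound below uses the recursion for generalized kinship coefficients~\cite{Karigl,Thompson}, and our reduction shows that it is nearly optimal.

\begin{theorem}\label{thm:time}
\textsc{Tie} can be decided in time $n^{O(mT)}$. Under the exponential time hypothesis, it cannot be decided in time $f(mT)\,n^{o(mT/\log(mT))}$ for any computable $f$. The lower bound holds for outbred pedigrees with any fixed $T$, and also with $m=2$. (proven in Appendix)
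\end{theorem}

For large pedigrees that can be peeled, polynomial identity testing offers another route. Introduce a variable $y_{i,t,x}$ for each cell $(i,t)$ and genotype $x$, and let
\[
\Phi_P(y,\theta)=\sum_G Pr[G\mid P,\theta]\prod_{i,t}y_{i,t,G_{it}}.
\]
A tie is the identity $\Phi_P=\Phi_Q$ between polynomials of total degree at most $2nT$. Draw each variable independently from $200nT$ equally spaced values in $[0,1/2]$. By the Schwartz--Zippel lemma~\cite{Schwartz}, unequal polynomials take different values with probability at least $0.99$. Since $\Phi_P$ is a pedigree likelihood with penetrances $y$, this test costs one exact likelihood calculation per pedigree.

\section{Discussion}

We have determined the complexity of non-identifiability on a given number of sites, both for the unlinked markers used in forensics and for linked markers. The familiar examples come from moving a few meioses. In general, a tie can rest on an arbitrary coincidence between two counts, even with discrete generations and no inbreeding.

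Three questions remain open. First, our reduction relies on having only just enough genotypes, so it does not give the complexity of deciding whether two pedigrees are tied for all $T$ at once. Second, the likelihood differences we construct are very small, and we have not studied the problem of separating a tie from a large difference. Third, we do not know the least depth at which the unlinked problem becomes hard.

\begin{thebibliography}{99}
\bibitem{CFI} J.-Y. Cai, M. F\"urer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12:389--410, 1992.
\bibitem{ChanPak} S. H. Chan and I. Pak. Computational complexity of counting coincidences. arXiv:2308.10214, 2023.
\bibitem{Curt} R. Curticapean. Count on CFI graphs for \#P-hardness. In \emph{Proc. SODA}, 2024.
\bibitem{Donnelly} K. P. Donnelly. The probability that related individuals share some section of genome identical by descent. \emph{Theor. Popul. Biol.}, 23:34--63, 1983.
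\bibitem{FFK} S. Fenner, L. Fortnow, and S. Kurtz. Gap-definable counting classes. \emph{J. Comput. Syst. Sci.}, 48:116--148, 1994.
\bibitem{Karigl} G. Karigl. A recursive algorithm for the calculation of identity coefficients. \emph{Ann. Hum. Genet.}, 45:299--305, 1981.
\bibitem{KMPS} Karthik C. S., D. Marx, M. Pilipczuk, and U. Souza. Conditional lower bounds for sparse parameterized 2-CSP: A streamlined proof. In \emph{Proc. SOSA}, 2024.
\bibitem{K} B. Kirkpatrick. Non-identifiable pedigrees and a Bayesian solution. arXiv:1602.08183, 2016. Short version in \emph{Proc. ISBRA}, 2012.
\bibitem{Compare} B. Kirkpatrick, Y. Reshef, H. Finucane, H. Jiang, B. Zhu, and R. M. Karp. Comparing pedigree graphs. arXiv:1009.0909, 2010.
\bibitem{Marx} D. Marx. Can you beat treewidth? \emph{Theory Comput.}, 6:85--112, 2010.
\bibitem{PG} A. Piccolboni and D. Gusfield. On the complexity of fundamental computational problems in pedigree analysis. \emph{J. Comput. Biol.}, 10:763--773, 2003.
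\bibitem{Pinto} N. Pinto, P. V. Silva, and A. Amorim. General derivation of the sets of pedigrees with the same kinship coefficients. \emph{Hum. Hered.}, 70:194--204, 2010.
\bibitem{Schwartz} J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{J. ACM}, 27:701--717, 1980.
\bibitem{Thatte08} B. D. Thatte. Combinatorics of pedigrees. arXiv:math/0609264, 2006.
\bibitem{Thatte13} B. D. Thatte. Reconstructing pedigrees: some identifiability questions for a recombination-mutation model. \emph{J. Math. Biol.}, 66:37--74, 2013.
\bibitem{Thompson} E. A. Thompson. Two-locus and three-locus gene identity by descent in pedigrees. \emph{IMA J. Math. Appl. Med. Biol.}, 5:261--279, 1988.
\bibitem{Toda} S. Toda. PP is as hard as the polynomial-time hierarchy. \emph{SIAM J. Comput.}, 20:865--877, 1991.
\bibitem{Tzeng} W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. \emph{SIAM J. Comput.}, 21:216--227, 1992.
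\bibitem{Weesie} Y. Weesie, R. Bergsma, and A. Boonstra. Global genetic inference at the scale of mass disasters. arXiv:2611.23194, 2026.
\bibitem{Zubia} M. Zubia and N. Jansen. On the computational complexity of hidden Markov model identification. arXiv:2610.09104, 2026.
\end{thebibliography}

\newpage
\setcounter{theorem}{2}
\setcounter{lemma}{0}
\setcounter{corollary}{0}

\section*{Appendix}

\begin{lemma}
Deciding whether $Z=0$ is $\CeP$-hard for $r=2$. For fixed $D\ge3$, any instance with $k$ edges can be converted in polynomial time into a $D$-regular bipartite instance with the same label set and $\Theta(k)$ edges, multiplying $Z$ by a positive number.
\end{lemma}

\begin{proof}
Write $y\mapsto R(x,y)$ as a circuit of two-input NAND gates with $q$ inputs. Make a vertex for each input and each gate. An input vertex outputs the first bit of its label, and a gate vertex outputs the NAND of its two label bits. For each wire, add an edge whose weight is $1$ if the source's output equals the corresponding bit of the target's label, and $0$ otherwise. Join one extra vertex to the final gate by an edge of weight $(-1)^{\text{output}}$. Add edges of constant weight $1$ to make the graph connected. Each $y$ determines the labels of all the gates, so
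\[
Z=2^{q+2}\sum_y(-1)^{R(x,y)}.
\]
This proves hardness.

For the conversion, an \emph{equality edge} has weight $1$ on equal labels and $0$ otherwise. Replace each vertex of degree $j$ by a path of $j$ vertices joined by equality edges, each inheriting one old edge. Subdivide every edge, putting equality on one half and the old table on the other. The value is unchanged. The graph is now connected and bipartite, has maximum degree at most three, and has a vertex of degree two.

Add a copy of this graph with the sides exchanged, and join each vertex $v$ to its copy by $D-\deg(v)$ parallel edges. Give all the new edges constant weight $1$. The result is connected, bipartite and $D$-regular, and $Z$ has been multiplied by a power of $|L|$. \qed
\end{proof}

\begin{lemma}
The likelihood of $P_\varepsilon$ depends on $\varepsilon$ only through $\prod_e\varepsilon_e$.
\end{lemma}

\begin{proof}
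Fix $v$ and $h\in\Gamma_v$. Wherever a word in the construction spells an element $g\in\Gamma_v$, replace it by $g+h$, and treat prefixes likewise. This sends $H(v,a,g)$ to $H(v,a,g+h)$, carries its ancestors along, and sends partners to partners. For each edge $e$ at $v$, it multiplies the right side of~(\ref{eq:share}) by $(-1)^{h_e}$.

We obtain an isomorphism of pedigree graphs from $P_\varepsilon$ to $P_{\varepsilon'}$, where $\varepsilon'_e=(-1)^{h_e}\varepsilon_e$ at $v$ and the other signs are unchanged. It fixes the typed individuals, so it preserves the likelihood. We may thus reverse the signs of any two edges that share a vertex. Since the graph is connected, we may reverse any even number of signs. \qed
\end{proof}

\begin{lemma}
In either design, $W$ is not identically zero provided that~(\ref{eq:ell}) holds. For $T=1$, the same holds with $\ell=0$.
\end{lemma}

\begin{proof}
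First, schedules exist. With two people, assign the edges to the sites in any order. With many people, K\"onig's theorem gives a proper edge coloring of the $3T$-regular bipartite multigraph by the pairs $(j,t)\in\{1,2,3\}\times\{1,\dots,T\}$. Assign each half of an edge colored $(j,t)$ to the $j$th individual of its vertex, at site $t$.

Let every genotype in $G$ be homozygous for an allele of frequency $p$. Then $Pr[G\mid\sigma,S]=p^{2mT-|S|}$, and so $K_\sigma(G)=p^{2mT}(1/p-1)^{|E|}>0$.

Set every $\theta_t=\delta=1/(10T)$. A meiosis takes any prescribed bits at $j$ distinct sites with probability at least $\delta^j$. It takes one prescribed bit at all sites with probability at least $(1-T\delta)/2=0.45$. Below the hubs, each meiosis belongs to one typed individual and receives at most one prescription per site. Hence $B_\sigma>0$ and $\alpha_{v,\sigma}>0$. It remains to show that $\gamma_{v,\sigma}>0$ for all $v$ and $\sigma$.

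The cells at $v$ belong to $\kappa$ individuals, where $\kappa=1$ in the two-people design and $\kappa=3$ in the many-people design. Call a term of~(\ref{eq:gamma}) \emph{steady} if each of these individuals uses a single element of $\Gamma_v$ in all of its cells at $v$. In a steady term, the first $D+\ell$ middle steps of each individual require constant bits on meioses belonging to that individual alone. Their joint probability $u$ is the same for all steady terms, and $u\ge0.45^{\kappa(D+\ell)}$.

Suppose $\kappa=1$. The cells at $v$ have distinct sites, so the steps spelling the edge codes have a probability $u'\ge\delta^{bD}$ that does not depend on $g$. Every steady term has sign $+1$, because $g$ has even weight. The steady terms sum to $|\Gamma_v|uu'$.

Suppose $\kappa=3$, and let the individuals use $g^1,g^2,g^3$. All three visit $v$ at every site, and they need different edges. The probability is therefore zero unless $g^1,g^2,g^3$ are distinct. When they are distinct, the edge codes use separate meioses and have a probability $u'\ge\delta^{bD}$ that does not depend on the triple.

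The sign of the term is $\psi_1(g^1)\psi_2(g^2)\psi_3(g^3)$, where $\psi_j(g)=\prod(-1)^{g_e}$ over the edges assigned to individual $j$. Each $\psi_j$ is a nontrivial character of $\Gamma_v$, and $\psi_1\psi_2\psi_3=1$. By inclusion-exclusion,
\[
\sum_{\text{distinct}}=\sum_{\text{all}}-\sum_{g^1=g^2}-\sum_{g^1=g^3}-\sum_{g^2=g^3}+\,2\sum_{g^1=g^2=g^3}.
\]
Applied to the signs, the first four sums on the right vanish, since each has a free variable carrying a nontrivial character. The steady terms thus sum to $2|\Gamma_v|uu'$.

For $T=1$ every term is steady, and we are done. In general, the steady terms sum to at least $0.45^{\kappa(D+\ell)}\delta^{bD}$. There are at most $2^{D^2}$ other terms. Each follows the word $0^\ell$ along at least $\kappa+1$ disjoint lines of ancestors, so it has absolute value at most $2^{-(\kappa+1)\ell}$. Since $2^{\kappa+1}0.45^{\kappa}>1.4$ for $\kappa\le3$, condition~(\ref{eq:ell}) makes the steady terms outweigh the others. Hence $\gamma_{v,\sigma}>0$ and $W(G,\theta)>0$. \qed
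\end{proof}

\begin{corollary}
None of the three cases of Theorem~\ref{thm:main} can be decided in polynomial time unless $\mathsf{P}=\mathsf{NP}$. None lies in the polynomial hierarchy unless that hierarchy collapses.
\end{corollary}

\begin{proof}
The first claim follows from $\mathsf{coNP}\subseteq\CeP$. For the second, Toda's theorem~\cite{Toda} gives $\mathsf{PH}\subseteq\mathsf{P}^{\#\mathsf{P}}$. The answers of a $\#\mathsf{P}$ oracle can be guessed and then checked in $\CeP$, so $\mathsf{PH}\subseteq\mathsf{NP}^{\CeP}$. If a $\CeP$-complete problem lies in $\Sigma^p_j$, then $\mathsf{PH}=\Sigma^p_{j+1}$. \qed
\end{proof}

\begin{theorem}
\textsc{Tie} can be decided in time $n^{O(mT)}$. Under the exponential time hypothesis, it cannot be decided in time $f(mT)\,n^{o(mT/\log(mT))}$ for any computable $f$. The lower bound holds for outbred pedigrees with any fixed $T$, and also with $m=2$.
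\end{theorem}

\begin{proof}
Fix $\theta$ on the grid from the proof of Theorem~\ref{thm:main}. Each of the $2mT$ lineages occupies one of at most $2n$ haplotypes. Maintain their joint distribution, which has at most $(2n)^{2mT}$ entries, while processing children before parents. To process a non-founder's haplotype, sum over the $2^T$ bit vectors of the meiosis that produced it, and move the lineages on that haplotype to the parent. No lineage can arrive there later, so each meiosis is processed once. The final distribution on founder haplotypes gives $Pr[G\mid P,\theta]$ for each of the $2^{O(mT)}$ values of $G$. Repeating this for both pedigrees and all $(n+1)^{T-1}$ grid points takes time $n^{O(mT)}$.

For the lower bound we use a theorem of Marx~\cite{Marx}, as stated in~\cite{KMPS}. Under the exponential time hypothesis, satisfiability of $k$ binary constraints over a domain of size $N$ cannot be decided in time $f(k)N^{o(k/\log k)}$ for any computable $f$.

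Given such constraints, discard unused variables and take $r=\lceil\log_2N\rceil$. Let each table be the indicator of a constraint, with value zero on unused labels, and connect the graph by $O(k)$ edges of constant weight $1$. Then $Z$ counts the solutions. Apply Lemma~\ref{lem:count} and either design, with the least $\ell$ satisfying~(\ref{eq:ell}). We obtain outbred pedigrees with $mT=\Theta(k)$ and $n=(kN)^{O(1)}$ that are tied exactly when there is no solution. An algorithm with the stated running time would contradict Marx's theorem. \qed
\end{proof}

\end{document}
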